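\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Stochastic First Welfare Theorem in the Edgeworth Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Two households with smooth, monotone, strictly convex preferences and interior demands exchange two goods. Each price is drawn from a fixed positive density restricted to the prices at which trade is possible. Dognini's Stochastic First Welfare Theorem states that the allocation converges almost surely to a Pareto optimum if trade runs at maximum speed, the individually rational interior allocations form a compact set, and utilities satisfy a second-order condition called attractiveness. I give a short proof that does not use attractiveness. Buyer and seller never exchange roles, so holdings converge and the total volume of trade is finite, which leaves no trade-compatible price at the limit. A small addition to the argument removes the compactness assumption and allows slower trade, provided the conditional mean speeds have deterministic lower bounds with an infinite sum.
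\end{abstract}

\section{Introduction}\label{sec1}

\textsc{Trade out of equilibrium} raises a question that goes back to \citet{Edgeworth}: does a succession of mutually beneficial exchanges lead to the contract curve? Mutual benefit alone is not enough, because the exchanges may shrink so quickly that the economy stalls before it gets there.

\citet{Dognini} shows that random prices can rule this out. His Stochastic First Welfare Theorem concerns two households and two goods, with each price drawn from a fixed positive density restricted to the current trade-compatible prices. It gives almost sure convergence to a Pareto optimum under maximum trade speed, a compactness condition, and attractive utility functions. Attractiveness means that marginal rates of substitution approach the ongoing price monotonically during each exchange.

This paper proves the theorem by keeping track of the quantities traded. There are two steps. First, no household trades past its demand, so the household that values good 1 less before an exchange cannot value it more than the other afterwards. The same household is therefore always the seller, and holdings converge because they are monotone. Second, the seller cannot sell more than it initially owns, so the expected volumes of trade have a finite sum. Any interval of prices that still supported trade at the limit, on an event of positive probability, would make that sum infinite.

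Neither step involves attractiveness, and Theorem \ref{theoMain} below is Dognini's theorem with that hypothesis deleted. Its proof uses the gradient inequality for quasi-concave functions, the convergence of bounded monotone sequences, and Tonelli's theorem.

\subsection{Related literature}\label{subsec11}

The stability of Edgeworth's barter was studied by \citet{Uzawa} and \citet{Hahn}. They established the method of finding a bounded quantity that moves in one direction whenever trade occurs, in their case built from the households' utilities. I use the same method, with the seller's stock of good 1 as that quantity. Randomization as a way of reaching Pareto optima appears in the bidding process of \citet{HRR} and in the cautious trading process of \citet{GhosalPorter}, whose trading rules differ from the one studied here.

The model and the theorem are due to \citet[Theorem 18]{Dognini}, and his is the only earlier proof I know.\footnote{Numbered references to that paper follow the version dated September 30, 2026.} It first uses a Hessian inequality to show that the marginal rates of substitution are monotone (his Proposition 14). It then recovers the convergence of allocations from that of these rates and of utilities, through the flattening diffeomorphism (Propositions 2 and 4). Finally, it splits the event of an inefficient limit over all rational price intervals and proves a geometric decay estimate for each. The link between Pareto optimality and the absence of trade (Lemma 16) is obtained from the existence of equilibrium and the two classical welfare theorems.

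The proof below needs none of these steps. It keeps three observations from the original: the trade-compatible prices are those between the two marginal rates of substitution, the order of these rates is preserved, and the normalizing constant of the price distribution is bounded above. All three are proved here, the second without attractiveness.

The closest precedent I know for the first step of my proof is \citet[Section 6.2]{HWW}. They obtain convergence from price bracketing and monotone holdings for two agents who take turns trading with a constant-function market maker. The formula for the volume of trade in the second step is the short-side rule of disequilibrium theory (e.g., \citealp{BarroGrossman}). The contribution of this paper is to show that these two elementary ideas suffice for the Stochastic First Welfare Theorem.

\subsection{Outline of the paper}\label{subsec12}

Section \ref{sec2} describes a single exchange. Section \ref{sec3} defines the stochastic process and states the theorem, followed by an example and an extension. Section \ref{sec4} concludes, and the \hyperref[appx]{Appendix} contains the proofs.

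\section{Trade in the Edgeworth box}\label{sec2}

There are two goods and two households, $h=1,2$. Each utility function $u^{h}:\mathbb{R}^{2}_{+}\rightarrow\mathbb{R}_{+}$ is continuous. On $\mathbb{R}^{2}_{++}$ it is strictly quasi-concave and continuously differentiable, with a strictly positive gradient. The Walrasian demand $x^{h}(p,w)$ is a continuous function of prices and wealth $(p,w)\in\mathbb{R}^{3}_{++}$, with values in $\mathbb{R}^{2}_{++}$. These conditions hold throughout, and all are among the standing assumptions of \citet[Section 2]{Dognini}.

Prices are written $(q,1)$, $q>0$. The marginal rate of substitution and the excess demand for good 1 of a household holding the bundle $c$ are
\[
r^{h}(c)=\frac{\partial_{1}u^{h}(c)}{\partial_{2}u^{h}(c)},\qquad
z^{h}(c,q)=x^{h}_{1}\bigl((q,1),qc_{1}+c_{2}\bigr)-c_{1},
\]
defined for $c\in\mathbb{R}^{2}_{++}$ and $c\in\mathbb{R}^{2}_{+}\setminus\{0\}$, respectively. The budget constraint binds, so the bundle demanded is $c+z^{h}(c,q)(1,-q)$.

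An allocation is a pair $y=(y^{1},y^{2})\in\mathbb{R}^{4}_{++}$. The individually rational allocations relative to $y$ form the set
\[
\mathcal{D}(y)=\{\tilde{y}\in\mathbb{R}^{4}_{++}\mid \tilde{y}^{1}+\tilde{y}^{2}=y^{1}+y^{2},\ u^{h}(\tilde{y}^{h})\geq u^{h}(y^{h}),\ h=1,2\}.
\]
An element of $\mathcal{D}(y)$ \textit{Pareto dominates} $y$ if one of these inequalities is strict. The set of undominated, or \textit{Pareto optimal}, allocations is denoted by $\mathcal{P}$.

\begin{definition}\label{defTrade}
The \textit{trade} from $y$ at price $q$ with \textit{speeds} $s\in[0,1]^{2}$ leads to the allocation
\begin{equation}\label{eqTrade}
\tilde{y}^{h}=y^{h}+s_{h}z^{h}(y^{h},q)(1,-q),\qquad h=1,2.
\end{equation}
It is \textit{admissible} if $\tilde{y}$ Pareto dominates $y$. The set $\mathcal{T}(y)$ of \textit{trade-compatible prices} consists of the $q>0$ at which some trade from $y$ is admissible.\footnote{Admissible trades are exactly the linear joint trade paths of \citet[Definition 7]{Dognini}, since total resources are constant along a segment if they agree at its endpoints. The set $\mathcal{T}(y)$ is written $\mathcal{T}_{L-1}(y)$ there.}
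\end{definition}

Thus $s_{h}$ is the share of its desired exchange that household $h$ completes. The only preparation needed is the following textbook description of the Edgeworth box.

\begin{lemma}\label{lemmaBox}
Let $c\in\mathbb{R}^{2}_{++}$, $q>0$, and $y\in\mathbb{R}^{4}_{++}$. Then:
\begin{itemize}
\item[(i)] $z^{h}(c,q)$ has the same sign (positive, zero, or negative) as $r^{h}(c)-q$;
\item[(ii)] $\mathcal{T}(y)$ is the set of prices strictly between $r^{1}(y^{1})$ and $r^{2}(y^{2})$;
\item[(iii)] $y\in\mathcal{P}$ if, and only if, $r^{1}(y^{1})=r^{2}(y^{2})$.
\end{itemize}
\end{lemma}

\section{The Stochastic First Welfare Theorem}\label{sec3}

The next definition is that of \citet[Definition 9]{Dognini} for two households and two goods.

\begin{definition}\label{defProcess}
A sequence of random allocations $\{\omega_{t}\}_{t\geq0}$, with random prices $\{q_{t}\}_{t\geq1}$ and speeds $\{s_{t}\}_{t\geq1}$, is a \textit{stochastic non-t\^atonnement process} starting at $\omega\in\mathbb{R}^{4}_{++}$ if, almost surely, $\omega_{0}=\omega$ and the following holds for all $t\geq1$. If $\mathcal{T}(\omega_{t-1})=\emptyset$, then $\omega_{t}=\omega_{t-1}$. Otherwise, the trade from $\omega_{t-1}$ at price $q_{t}$ with speeds $s_{t}$ is admissible and leads to $\omega_{t}$.
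\end{definition}

\begin{theorem}[Stochastic First Welfare Theorem]\label{theoMain}
In the economy of Section \ref{sec2}, let $\{\omega_{t}\}_{t\geq0}$ be a stochastic non-t\^atonnement process starting at $\omega$. Let $\psi:\mathbb{R}_{++}\rightarrow\mathbb{R}_{++}$ be integrable, and assume that, for all $t\geq1$ and all Borel sets $A\subseteq\mathbb{R}_{++}$,
\begin{equation}\label{eqPrices}
\mathbb{P}(q_{t}\in A\mid\omega_{t-1})=\frac{\int_{\mathcal{T}(\omega_{t-1})\cap A}\psi(q)\,dq}{\int_{\mathcal{T}(\omega_{t-1})}\psi(q)\,dq}
\qquad\text{on }\{\omega_{t-1}\notin\mathcal{P}\}.
\end{equation}
If $\mathcal{D}(\omega)$ is compact and $\Vert s_{t}\Vert_{\infty}=1$ almost surely for all $t\geq1$, then $\omega_{t}$ converges almost surely to a point of $\mathcal{P}$.
\end{theorem}

As in the original statement, (\ref{eqPrices}) conditions on the current allocation only, and the process need not be Markov. The one difference is that utilities need not be attractive. With two goods, that hypothesis excludes inferior goods, which Theorem \ref{theoMain} allows.\footnote{For the pair of goods $(1,2)$, and up to a positive factor, the inequality in \citet[Definition 8]{Dognini} reads $(r-q)\,z\,(\partial_{1}r-q\,\partial_{2}r)\leq0$. By Lemma \ref{lemmaBox}(i), it holds for all $q>0$ exactly when $\partial_{1}r\leq0\leq\partial_{2}r$, the usual condition for neither good to be inferior.}

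The proof shows that the limit exists however the trade-compatible prices are chosen. Condition (\ref{eqPrices}) is used only to place the limit on the contract curve, and the following example shows that it cannot simply be omitted.

\begin{example}\label{exStall}
Take the economy of \citet[Example 5]{Dognini}, with $u^{1}(c)=u^{2}(c)=c_{1}c_{2}$, $\omega^{1}=(2,1)$, and $\omega^{2}=(1,2)$. Let trade run at maximum speed along a strictly increasing sequence of prices in $(1/2,3/4)$. Initially $r^{1}=1/2$, and $z^{1}+z^{2}=3(1-q)/(2q)>0$ throughout the box when $q<1$. By induction, at each step household 1 wishes to sell, household 2 wishes to buy a larger amount, and the trade ends with $r^{1}(\omega^{1}_{t})=q_{t}$. Hence $r^{1}\leq3/4$ at the limit, whereas both rates equal $1$ on the contract curve.
\end{example}

The other two hypotheses matter much less. The next result, which is not needed for Theorem \ref{theoMain}, removes one and weakens the other.

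\begin{proposition}\label{propSlow}
In the economy of Section \ref{sec2}, let $\{\omega_{t}\}_{t\geq0}$ be a stochastic non-t\^atonnement process satisfying (\ref{eqPrices}) for some integrable $\psi>0$. Assume there are constants $\lambda_{t}\geq0$ with $\sum_{t\geq1}\lambda_{t}=\infty$ such that, for all $t\geq1$,
\[
\mathbb{E}\bigl[\Vert s_{t}\Vert_{\infty}\mid\omega_{t-1},q_{t}\bigr]\geq\lambda_{t}\qquad\text{on }\{\omega_{t-1}\notin\mathcal{P}\}.
\]
Then $\omega_{t}$ converges almost surely to a point of $\mathcal{P}$, whether or not $\mathcal{D}(\omega_{0})$ is compact.
\end{proposition}

For instance, if $\Vert s_{t}\Vert_{\infty}$ is conditionally uniform on $[\delta,1]$, $0\leq\delta<1$, one can take $\lambda_{t}=1/2$. Speeds of this kind are used in the simulations of \citet[Examples 6 and 7]{Dognini}, which fall outside the maximum speed hypothesis.

\section{Concluding remarks}\label{sec4}

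In the Edgeworth box, the Stochastic First Welfare Theorem follows from the fact that goods flow in one direction out of a finite stock. This accounts both for the existence of the limit and, once prices are random, for its efficiency. The argument does not show that the intervals of trade-compatible prices are nested, which is the additional information that attractiveness provides. Like the original theorem, it is confined to two households and two goods, and I make no claim about larger economies.

\appendix
\section*{Appendix}\label{appx}

\begin{proof}[Proof of Lemma~{\upshape\ref{lemmaBox}}]
All three parts rest on the gradient inequality: for distinct $c,d\in\mathbb{R}^{2}_{++}$,
\begin{equation}\label{eqGradient}
u^{h}(d)\geq u^{h}(c)\implies (r^{h}(c),1)\cdot(d-c)>0.
\end{equation}
To verify it, let $m=(c+d)/2$. Strict quasi-concavity and continuity give $u^{h}(\theta m)>u^{h}(c)$ for some $\theta\in(0,1)$. Then $u^{h}\geq u^{h}(c)$ on the segment from $c$ to $\theta m$, so $0\leq\nabla u^{h}(c)\cdot(\theta m-c)<\nabla u^{h}(c)\cdot(d-c)/2$.

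(i) Write $z=z^{h}(c,q)$. If $z\neq0$, apply (\ref{eqGradient}) to the demanded bundle $d=c+z(1,-q)$ to get $z\,(r^{h}(c)-q)>0$. If $z=0$, then $c$ maximizes utility on its budget line, so $r^{h}(c)=q$.

(ii) Write $z^{h}=z^{h}(y^{h},q)$. An admissible trade preserves total resources and changes the allocation, so $s_{1}z^{1}=-s_{2}z^{2}\neq0$ and hence $z^{1}z^{2}<0$. Conversely, if $z^{1}z^{2}<0$, the speeds $s_{h}=\min\{|z^{1}|,|z^{2}|\}/|z^{h}|$ preserve total resources. They move each household toward its demand, so both gain by strict quasi-concavity. Now apply (i).

(iii) If the rates differ, then (ii) gives an admissible trade, so $y\notin\mathcal{P}$. If both equal $r$ and $\tilde{y}$ Pareto dominates $y$, adding (\ref{eqGradient}) over the households whose bundles change gives $(r,1)\cdot\sum_{h}(\tilde{y}^{h}-y^{h})>0$. This is impossible, since the sum is zero.
\end{proof}

\begin{proof}[Proof of Theorem~{\upshape\ref{theoMain}}]
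Scale $\psi$ to have integral one, label the households so that $r^{1}(\omega^{1})\leq r^{2}(\omega^{2})$, and discard the null set on which Definition \ref{defProcess} or the speed condition fails.

\medskip
\noindent\textit{Step 1: household 1 is always the seller.} Suppose $r^{1}\leq r^{2}$ at $\omega_{t-1}$. If equality holds, the process stays where it is. Otherwise, Lemma \ref{lemmaBox} shows that $z^{h}=z^{h}(\omega^{h}_{t-1},q_{t})$ satisfies $z^{1}<0<z^{2}$, so household 1 gives up good 1 in return for good 2. The trade does not change either household's wealth at the price $q_{t}$. The excess demands left at that price are therefore $(1-s_{t,1})z^{1}\leq0$ and $(1-s_{t,2})z^{2}\geq0$, and Lemma \ref{lemmaBox}(i) gives
\[
r^{1}(\omega^{1}_{t})\leq q_{t}\leq r^{2}(\omega^{2}_{t}).
\]
By induction, $r^{1}\leq r^{2}$ at every $\omega_{t}$, and each coordinate of $\omega_{t}$ is monotone in $t$. The process stays in the compact set $\mathcal{D}(\omega)$, so it converges to some $\omega_{*}\in\mathcal{D}(\omega)$, and $r^{1}(\omega^{1}_{*})\leq r^{2}(\omega^{2}_{*})$.

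\medskip
\noindent\textit{Step 2: its stock is finite.} The most that household 1 can sell from $y$ at price $q$ is
\[
v(y,q)=\max\bigl\{0,\min\{-z^{1}(y^{1},q),\,z^{2}(y^{2},q)\}\bigr\}.
\]
This function is continuous and, by Lemma \ref{lemmaBox}(i), positive exactly when $r^{1}(y^{1})<q<r^{2}(y^{2})$. Let $\Delta_{t}=\omega^{1}_{t-1,1}-\omega^{1}_{t,1}\geq0$ be the amount of good 1 sold at step $t$, so that $\sum_{t}\Delta_{t}\leq\omega^{1}_{0,1}$. When trade occurs, $\Delta_{t}=s_{t,1}|z^{1}|=s_{t,2}|z^{2}|$. The larger speed goes with the smaller $|z^{h}|$, so
\begin{equation}\label{eqVolume}
\Delta_{t}=\Vert s_{t}\Vert_{\infty}\,v(\omega_{t-1},q_{t}).
\end{equation}
Here $\Vert s_{t}\Vert_{\infty}=1$, the function $v(\omega_{t-1},\cdot)$ vanishes outside $\mathcal{T}(\omega_{t-1})$, and the denominator in (\ref{eqPrices}) is at most one. Hence $\mathbb{E}[\Delta_{t}\mid\omega_{t-1}]\geq\int_{0}^{\infty}v(\omega_{t-1},q)\psi(q)\,dq$. This also holds when $\omega_{t-1}\in\mathcal{P}$, as both sides are then zero. By Tonelli's theorem,
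\begin{equation}\label{eqSum}
\mathbb{E}\int_{0}^{\infty}\sum_{t\geq1}v(\omega_{t-1},q)\,\psi(q)\,dq\ \leq\ \mathbb{E}\sum_{t\geq1}\Delta_{t}\ \leq\ \omega^{1}_{0,1}<\infty.
\end{equation}
Since $\psi>0$, almost surely the series on the left converges for almost every $q$. For each such $q$, we have $v(\omega_{*},q)=\lim_{t}v(\omega_{t},q)=0$. The interval $(r^{1}(\omega^{1}_{*}),r^{2}(\omega^{2}_{*}))$, on which $v(\omega_{*},\cdot)$ is positive, therefore has length zero, and $\omega_{*}\in\mathcal{P}$ by Lemma \ref{lemmaBox}(iii).
\end{proof}

\begin{proof}[Proof of Proposition~{\upshape\ref{propSlow}}]
Keep the conventions of the previous proof. The coordinates of $\omega_{t}$ are still monotone and are bounded by total resources, so they converge to some $\omega_{*}\in\mathbb{R}^{4}_{+}$. Compactness was used only to ensure that $\omega_{*}$ is strictly positive, which I now check directly.

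The coordinates $\omega^{1}_{t,2}$ and $\omega^{2}_{t,1}$ are non-decreasing, so their limits are positive and both excess demands are defined and continuous at $\omega_{*}$. Since $r^{1}\leq r^{2}$ at $\omega_{t}$, Lemma \ref{lemmaBox}(i) shows that no price gives $z^{2}<0<z^{1}$ there. By continuity, no price does so at $\omega_{*}$ either.

Demands are interior. Thus $\omega^{1}_{*,1}=0$ would give $z^{1}>0$ at every price, and $\omega^{2}_{*,2}=0$ would give $z^{2}<0$ at every price, so these two coordinates cannot both vanish. If exactly one vanished, the other household would hold an interior bundle. By Lemma \ref{lemmaBox}(i), its excess demand would take both signs as $q$ varies, again giving $z^{2}<0<z^{1}$ at some price. Hence $\omega_{*}\in\mathbb{R}^{4}_{++}$.

Finally, (\ref{eqVolume}) gives $\mathbb{E}[\Delta_{t}\mid\omega_{t-1},q_{t}]\geq\lambda_{t}v(\omega_{t-1},q_{t})$ on $\{\omega_{t-1}\notin\mathcal{P}\}$, so (\ref{eqSum}) holds for the series $\sum_{t}\lambda_{t}v(\omega_{t-1},q)$. Because $v(\omega_{t-1},q)\rightarrow v(\omega_{*},q)$ and $\sum_{t}\lambda_{t}=\infty$, this series can converge only if $v(\omega_{*},q)=0$. The proof now ends as before.
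\end{proof}

\end{document}
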